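\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}\newtheorem{example}[theorem]{Example}

\begin{document}
\title{On sign changes, design, and the phase transition\\ in spline regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
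A spline of degree $d$ with free knots and at most $k$ pieces is observed at $n$ points in Gaussian noise of variance $\sigma^2$. For equispaced points, Shen, Han and Han showed that the rate of estimation drops from $k\log(en/k)$ to $k\log\log(16n/k)$ in two situations: when $k$ is at most a critical value, and when the spline is $d$-monotone. We show that both are governed by the number of sign changes of the $(d+1)$-th derivative. If at most $s$ sign changes are allowed, then for every $k\geq d+3$ and \emph{every design} the minimax risk is of order $\sigma^2$ times
\[
k\log\log(16n/k)+
\begin{cases}
s\log L, & 0\leq s\leq d,\\
(s\wedge k)\log(en/k), & s\geq d+1.
\end{cases}
\]
Here $L$ is the length of the longest lacunary sequence of design points, which can have any order between $\log n$ and $n$. Thus $d$-monotonicity gives the iterated logarithm on all designs, while up to $d$ sign changes are free on regular designs but not in general. We also find their exact price: if $1\leq s\leq d$, $k\geq d+2s+1$ and the design term dominates, the minimax risk is $(2+o(1))\sigma^2s\log L$. Without a shape constraint, the fast rate below the critical number of pieces persists whenever $L$ is polylogarithmic. On a geometric design it is lost as soon as the spline may have more than one simple knot.
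\end{abstract}

\section{Introduction}

\subsection{Overview}

Suppose that we observe
\begin{equation}\label{eq:model}
Y_i=f_0(x_i)+\varepsilon_i,\qquad i=1,\ldots,n,
\end{equation}
where the design points $x_1<\cdots<x_n$ are arbitrary real numbers and the errors are independent $N(0,\sigma^2)$ variables. Put $\theta_0\equiv(f_0(x_i))_{i=1}^n$, and write
\[
\cR(\Theta)\equiv\inf_{\widetilde\theta}\sup_{\theta\in\Theta}\E_\theta\|\widetilde\theta-\theta\|^2
\]
for the minimax risk over a set $\Theta\subset\R^n$. Let $\Theta(d,d_0,k)$ consist of the sampled splines of degree $d$ with at most $k$ pieces and $d_0\in\{-1,\ldots,d-1\}$ continuous derivatives (see Section \ref{sec:sign} for the definition).

For $x_i=i/n$, Shen, Han and Han \cite{SHH} discovered the phase transition
\begin{equation}\label{eq:shh}
\cR(\Theta(d,d_0,k))\asymp_d
\begin{cases}
\sigma^2k\log\log(16n/k), & 2\leq k\leq k_0,\\
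\sigma^2k\log(en/k), & k\geq k_0+1,
\end{cases}
\qquad k_0\equiv\Big\lfloor\frac{d+1}{d-d_0}\Big\rfloor+1.
\end{equation}
They also proved that the faster rate is achievable for all $k$ over the $d$-monotone splines, those with $d_0=d-1$ and a non-decreasing $d$-th derivative. Both results extend the case $d=0$, due to Gao, Han and Zhang \cite{GHZ}. In \cite{SHH} the two occurrences of the iterated logarithm are attributed to different causes, smoothness and shape, and they have separate proofs. Both proofs use the equal spacing of the design.

This leads us to ask \emph{how much shape is needed for the iterated logarithm, and whether the answer depends on the design}. We measure shape by the number $S(\theta)$ of sign changes among the divided differences of $\theta$ of order $d+1$. For $d_0=d-1$, this is the number of sign changes among the jumps of the $d$-th derivative. It counts local extrema when $d=0$ and inflections when $d=1$. Constraints on the number of sign changes of a derivative were studied in nonparametric regression by Mammen \cite{Mam}. Let $\Theta(d,d_0,k,s)$ be the part of $\Theta(d,d_0,k)$ on which $S\leq s$.

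The design enters through a single integer. A \emph{chain} of length $m$ with root $y_0$ is a strictly monotone sequence $y_0,\ldots,y_m$ of design points such that
\begin{equation}\label{eq:chain}
|y_{j+1}-y_0|\geq2|y_j-y_0|,\qquad 1\leq j<m.
\end{equation}
Let $L$ be the largest length of a chain. For equispaced points $L\asymp\log n$, and for $x_i=2^i$ we have $L=n-1$. Define
\begin{equation}\label{eq:psi}
\phi(k)\equiv k\log\log(16n/k),\qquad
\psi(k,s)\equiv\phi(k)+
\begin{cases}
s\log L, & 0\leq s\leq d,\\
(s\wedge k)\log(en/k), & s\geq d+1.
\end{cases}
\end{equation}
Our first main result is that, for every design, every $d_0$ and $s$, and $d+3\leq k\leq n/(d+1)$,
\begin{equation}\label{eq:main}
\cR(\Theta(d,d_0,k,s))\asymp_d\sigma^2\psi(k,s).
\end{equation}
The upper bound also holds for smaller $k$. It is attained by least squares, and a penalized version needs no knowledge of $k$ or $s$. There are three regimes.
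\begin{itemize}
\item For $s=0$ the rate is $\phi(k)$ on every design. The lower bound was left open for $d\geq3$ in \cite[Remark 3.5]{SHH}, even for equispaced points.
\item For $1\leq s\leq d$ the rate is still $\phi(k)$ on regular designs. So $d$-monotonicity is more than is needed there: \emph{one may allow $d$ sign changes, at unknown positions and among any number of knots}. On a general design the term $\log L$ is unavoidable.
\item From $s=d+1$ on, a full logarithm appears on every design.
\end{itemize}
A spline with $k\leq k_0$ pieces automatically has $S\leq d$. The upper bound in \eqref{eq:main} therefore contains both iterated logarithm bounds of \cite{SHH}.

The rate \eqref{eq:main} would be unchanged if $L$ were replaced by a power of $L$. Our second main result shows that $L$ itself is the right quantity. If $1\leq s\leq d$ and $k\geq d+2s+1$, then along any sequence of designs with $\log L/\phi(k)\to\infty$,
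\begin{equation}\label{eq:exact}
\cR(\Theta(d,d_0,k,s))=(2+o(1))\,\sigma^2s\log L.
\end{equation}
Each sign change thus costs as much as one spike hidden among $L$ coordinates. We also show that $L$ controls the stability of the transition \eqref{eq:shh}. For cubic splines with $d_0=2$, for instance, the rate $\log n$ first occurs at six pieces on the equispaced design, but at three pieces on the design $x_i=2^i$.

Apart from \cite{SHH}, the closest earlier results are the following. Theorem 4.2 of \cite{GHZ} gives the rate for unimodal step functions. This is the case $d=0$, $s=1$ of \eqref{eq:main}, in which the design plays no role. Bellec \cite{Bel} proved a $k\log(en/k)$ bound for convex regression on every design. He also observed that convex regression becomes as hard as monotone regression on geometrically spaced points, and our lower bound involving $L$ builds on that observation. Feng et al.\ \cite[Theorem 6]{FCH} proved a $k\log(en/k)$ bound for S-shaped functions with $k$ affine pieces. Example \ref{ex:S} gives the minimax rate for that class.

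Our proofs use no estimates of polynomial coefficients. They rest on one observation: a peak of a vector forces sign changes in its divided differences if chains leave the peak on both sides. A lemma of Erd\H{o}s--Szekeres type, adapted from Bukh and Matou\v{s}ek \cite{BM}, shows that few positions lack such chains. It follows that vectors with at most $d$ sign changes are dominated by a short list of envelopes with polylogarithmic norm. The iterated logarithm arises as the logarithm of that norm.

Sections \ref{sec:sign} and \ref{sec:free} state the results with and without a shape constraint. Section \ref{sec:env} states the envelope theorem, which is proved in Section \ref{sec:envproof}. Section \ref{sec:upper} derives the upper bounds. The lower bounds and an elementary lemma on sign changes are in the Appendix.

\subsection{Notation}

For integers $a,b$, put $[a;b]\equiv\{a,\ldots,b\}$ and $(a;b]\equiv[a+1;b]$. Such sets are called intervals. We use the convention $(t)_+^0\equiv\mathbf 1_{t>0}$, and we identify a function with its vector of values on the design. The restriction of $u\in\R^n$ to $A\subset[1;n]$ is $u_A$, regarded as a vector on the design $(x_i)_{i\in A}$. Inequalities between vectors are coordinatewise. The set $\cP(k)$ consists of the vectors that are polynomial of degree at most $d$ on each interval of some partition into at most $k$ intervals.

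For a subset $U$ of the unit ball containing $0$ and a standard Gaussian vector $\varepsilon$, put $Z(U)\equiv\sup_{u\in U}\varepsilon\cdot u$ and $w(U)\equiv\E Z(U)$. Positive constants $c,C$, and those implicit in $\lesssim,\gtrsim,\asymp$, depend only on $d$ unless we say otherwise. In particular, they never depend on the design. All proofs take $\sigma=1$, which is no loss by scaling. Numbered results from other papers refer to their arXiv versions.

\section{General-order splines with few sign changes}\label{sec:sign}

Let $n\geq2$. The class $\Theta(d,d_0,k)$ consists of the vectors $(f(x_i))_{i=1}^n$ with
\begin{equation}\label{eq:spline}
f(t)=P(t)+\sum_{j=1}^{m-1}\sum_{\ell=d_0+1}^{d}b_{j,\ell}\,(t-x_{n_j})_+^\ell,
\end{equation}
where $P$ is a polynomial of degree at most $d$, $m\leq k$, and the integers $0=n_0<\cdots<n_m=n$ satisfy $n_j-n_{j-1}\geq d+1$. For $x_i=i/n$ this is the class of \cite{SHH}. No member has more than $n/(d+1)$ pieces, so \emph{we assume $k\leq n/(d+1)$ throughout}. The $d$-monotone class $\Theta^*(d,k)$ is obtained by taking $d_0=d-1$ and all $b_{j,d}\geq0$.

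For $u\in\R^n$, let $S(u)$ be the number of sign changes, with zeros discarded, in the sequence of divided differences
\[
[x_i,\ldots,x_{i+d+1}]u,\qquad i\in[1;n-d-1].
\]
An empty sequence has no sign change. The function $S$ is lower semicontinuous, so
\[
\Theta(d,d_0,k,s)\equiv\{\theta\in\Theta(d,d_0,k):S(\theta)\leq s\}
\]
is closed. By Lemma \ref{lem:sign}, $\Theta(d,d-1,k,0)$ is the union of $\Theta^*(d,k)$ and its negative.

\subsection{Minimax rates}

A least squares estimator (LSE) over a closed set $\Theta$ is any measurable minimizer of $\|Y-\theta\|^2$ over $\theta\in\Theta$.

\begin{theorem}\label{thm:upper}
For each $\delta>0$ there are $C=C(d,\delta)$ and $\tau=\tau(d,\delta)$ such that the following hold for every design, every $d_0$ and every $\theta_0\in\R^n$.
\begin{itemize}
\item[(i)] An LSE $\widehat\theta$ over a nonempty closed set $\Theta\subset\Theta(d,d_0,k,s)$ satisfies
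\begin{equation}\label{eq:oracle}
\E_{\theta_0}\|\widehat\theta-\theta_0\|^2\leq(1+\delta)\inf_{\theta\in\Theta}\|\theta-\theta_0\|^2+C\sigma^2\psi(k,s).
\end{equation}
\item[(ii)] Let $\widehat\theta$ be obtained by minimizing $\|Y-\theta\|^2+\tau\sigma^2\psi(k,s)$ jointly over $k$, $s\leq(d+1)k$ and $\theta\in\Theta(d,d_0,k,s)$. Then \eqref{eq:oracle} holds with $\Theta=\Theta(d,d_0,k,s)$ for all these $k$ and $s$.
\end{itemize}
\end{theorem}

The restriction $s\leq(d+1)k$ excludes no spline, by Lemma \ref{lem:sign}(iv). The bound cannot be improved on any design.

\begin{proposition}\label{prop:lower}
For every design, every $d_0$, $s\geq0$ and $k\geq d+3$,
\[
\cR(\Theta(d,d_0,k,s))\geq c\sigma^2\psi(k,s)\qquad\text{and}\qquad\cR(\Theta^*(d,k))\geq c\sigma^2\phi(k).
\]
\end{proposition}

Theorem \ref{thm:upper} is proved in Section \ref{sec:upper}, and Proposition \ref{prop:lower} in Appendix \ref{app:lower}.

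\begin{remark}\label{rem:L}
Lemma \ref{lem:ES}, applied to singletons, and \eqref{eq:chain} give
\begin{equation}\label{eq:Lbounds}
\log_4n-1\leq L\leq1+\log_2\frac{x_n-x_1}{\min_i(x_{i+1}-x_i)}.
\end{equation}
The design $\{1,\ldots,n-m\}\cup\{2n,4n,\ldots,2^mn\}$ has $L\asymp m+\log n$, so all orders between $\log n$ and $n$ occur. Also, $\log(16n)\leq k\log(16n/k)$, whence
\begin{equation}\label{eq:phi}
\log\log(16n)\leq\log k+\log\log(16n/k)\leq\phi(k).
\end{equation}
The term $\log L$ is therefore absorbed by $\phi(k)$ whenever $L$ is bounded by a fixed power of $\log n$.

This is almost surely the case for an i.i.d.\ design $X_1,X_2,\ldots$ with $\E\exp(|\log|X_1-X_2||^\gamma)<\infty$ for some $\gamma>0$. Indeed, Markov's inequality and the Borel--Cantelli lemma give $|\log|X_i-X_j||^\gamma\leq4\log n$ for all $i<j\leq n$ and all large $n$. Any law with a bounded density and a finite moment of some positive order qualifies.
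\end{remark}

\begin{example}\label{ex:S}
Consider the S-shaped members of $\Theta(1,0,k)$, which are non-decreasing, first convex and then concave. They form a closed subset of $\Theta(1,0,k,1)$. For $d=s=1$, the signals in our lower bounds are convex or convex--concave, up to a global sign, and adding one steep line makes them all increasing. So for $k\geq4$ the minimax rate over this class is $\sigma^2\{k\log\log(16n/k)+\log L\}$ on every design.
\end{example}

\begin{remark}
Shape constraints of lower order give no gain. Our lower bounds use bounded families of splines. Adding a large multiple of $(t-x_1+1)^d$ to such a family makes all derivatives of order at most $d$ positive on $[x_1,x_n]$, and it leaves the risk unchanged. For example, \eqref{eq:main} still holds for $C^2$ cubic splines that are also required to be increasing and convex.
\end{remark}

\subsection{The exact price of a sign change}

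\begin{theorem}\label{thm:exact}
Let $1\leq s\leq d$ and $k\geq d+2s+1$. For each $\delta>0$ there is $C=C(d,\delta)$ such that, for every design and every $d_0$,
\[
\big|\sigma^{-2}\cR(\Theta(d,d_0,k,s))-2s\log L\big|\leq\delta\log L+C\phi(k).
\]
\end{theorem}

The upper bound is proved in Section \ref{sec:upper} and the lower bound in Appendix \ref{app:lower}.

The three regimes can be read off from a B-spline, which has $d+2$ knots with alternating signs. A knot at a known position need not cost a sign change, because a large known jump can be added there to fix its sign. If only the first knot of the B-spline is free, no sign change is needed, and one can produce about $\log n$ well separated signals. If the first two knots are free, one sign change is needed. The pair can then slide along a chain and produce about $L$ nearly orthogonal signals, up to a logarithmic factor. If all knots are free, $d+1$ sign changes are needed, and there are about $n$ positions.

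\section{General-order splines without shape constraint}\label{sec:free}

We now return to \eqref{eq:shh}. For $k\geq2$, let
\[
\mu\equiv(k-1)(d-d_0)
\]
be the number of knots counted with multiplicity. Then $k\leq k_0$ if and only if $\mu\leq d+1$. By Lemma \ref{lem:sign}(iv),
\begin{equation}\label{eq:auto}
\Theta(d,d_0,k)=\Theta(d,d_0,k,\mu-1).
\end{equation}
Write $\cR\equiv\cR(\Theta(d,d_0,k))$. Let $\overline\cR\geq\cR$ be the largest value of this risk when the design is replaced by one of its initial or terminal segments with at least $d+1$ points.

\begin{theorem}\label{thm:free}
For every design with $n\geq\underline n(d)$ points and every $k\geq2$,
\[
\begin{aligned}
\overline\cR&\asymp\sigma^2\log\log(16n) &&\text{if }\mu=1,\\
\overline\cR&\asymp\sigma^2\log L &&\text{if }2\leq\mu\leq d+1,\\
\cR&\asymp\sigma^2k\log(en/k) &&\text{if }\mu\geq d+2.
\end{aligned}
\]
For the design $x_i=2^i$, one has $\cR\asymp\sigma^2k\log(en/k)$ for all $\mu\geq2$.
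\end{theorem}

The upper bounds follow from Theorem \ref{thm:upper}, \eqref{eq:auto} and \eqref{eq:Lbounds}. The lower bounds are proved in Appendix \ref{app:free}. Thus, for $2\leq\mu\leq d+1$, the $\log\log n$ bound of \cite{SHH} holds on all initial and terminal segments of a sequence of designs \emph{if and only if} $L$ is polylogarithmic in $n$.

\begin{remark}
Two questions are not settled here. For $k\leq d+2$ we do not claim that \eqref{eq:main} is sharp on each individual design, and below the boundary $k_0$ Theorem \ref{thm:free} determines $\overline\cR$ rather than $\cR$. We also do not determine the analogue of the constant in \eqref{eq:exact} for $s\geq d+1$.
\end{remark}

\section{An envelope theorem}\label{sec:env}

The upper bounds all come from the following deterministic result, which places no restriction on the number of knots.

\begin{theorem}\label{thm:env}
Let $0\leq s\leq d$. Consider a design with $n\geq1$ points and no chain longer than $L$, where $L\geq1$. There is a list of at most
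\[
\big(CL\log^3(en)\big)^s
\]
vectors $F\in\R^n$, each with $\|F\|^2\leq C\log^3(en)$, such that every $u\in\R^n$ with $S(u)\leq s$ satisfies $|u|\leq\|u\|F$ for some $F$ in the list.
\end{theorem}

\begin{example}
For $s=0$ there is a single envelope. Hence $\sum_i\sup\{u_i^2:S(u)=0,\ \|u\|\leq1\}$ is polylogarithmic in $n$, uniformly over designs. In the literature on coresets such a sum is called a total sensitivity \cite{LS,VX}. Combining it with a combinatorial dimension, as we do in Lemma \ref{lem:vc}, is a standard device there \cite{FL}.
\end{example}

\begin{example}
Every coordinate vector has $S\leq d+1$, and an envelope $F$ dominates at most $\|F\|^2$ of them. So the conclusion fails for $s=d+1$ on the equispaced design.
\end{example}

\section{Proof of Theorem \ref{thm:env}}\label{sec:envproof}

\subsection{Proof outline}

We record the dyadic intervals on which $u$ is unusually large, since these determine an envelope. Lemma \ref{lem:peak} shows that such an interval cannot be the root of long chains in both directions. If it has a long chain to the left and its longest chain to the right has length $j$, then it uses up $j$ sign changes. By Lemma \ref{lem:ES}, there are about $L^j$ intervals of this kind. A greedy selection in Lemma \ref{lem:greedy} ensures that no sign change is charged twice, which gives the exponent $s$. The main proof then separates the two orientations.

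\subsection{Groundwork}

Disjoint nonempty intervals $Q_0,\ldots,Q_m$ form a \emph{right chain} of length $m$ with root $Q_0$ if every choice of one design point from each of them gives an increasing chain. \emph{Left chains} are defined with decreasing chains. These properties pass to nonempty subintervals, and they force $m\leq L$.

The next lemma and its proof adapt \cite[Lemma 4.1]{BM} from points to intervals. The underlying dichotomy is attributed there to Rosenthal.

\begin{lemma}\label{lem:ES}
A family of disjoint nonempty intervals with no right chain longer than $a$ and no left chain longer than $b$ has at most $4\binom{a+b}{a}-3$ members.
\end{lemma}

\begin{proof}
Any two members form a chain of length one in each direction, which settles the case $ab=0$. Otherwise we use induction on $a+b$, and we may assume that there are at least two members. Let $\alpha$ be the largest design point of the first member, $\beta$ the smallest design point of the last, and $\gamma\equiv(\alpha+\beta)/2$. With at most three exceptions, each member has all its design points in $(\alpha,\gamma]$ or all in $(\gamma,\beta)$.

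A right chain in the first group can be prolonged by the last member. Indeed, if $\alpha<y_0\leq y_m\leq\gamma$ and $y\geq\beta$, then $y-y_m\geq\gamma-\alpha\geq y_m-y_0$. So the first group has no right chain longer than $a-1$. Likewise, the second has no left chain longer than $b-1$. The number of members is therefore at most
\[
3+\Big[4\binom{a+b-1}{a-1}-3\Big]+\Big[4\binom{a+b-1}{a}-3\Big]=4\binom{a+b}{a}-3.\qedhere
\]
\end{proof}

A \emph{cell} is a dyadic interval $((j-1)2^\ell;j2^\ell]$, $\ell\geq0$, contained in $[1;n]$. Cells come in $h\equiv\floor{\log_2n}+1$ sizes. For a cell $Q$ inside an interval $I$, let $\rho_I(Q)$ be the largest length of a right chain with root $Q$ made of cells of size $|Q|$ inside $I$. Define $\lambda_I(Q)$ in the same way with left chains. We omit $I$ when $I=[1;n]$. Put $M\equiv4\binom{2d}{d}$ and
\[
\cD(I)\equiv\{\text{cells }Q\subset I:\ \rho_I(Q)=0\ \text{ or }\ \rho_I(Q)\vee\lambda_I(Q)\leq d\}.
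\]
Applying Lemma \ref{lem:ES} to the cells of each size gives, for $1\leq j\leq d$,
\begin{equation}\label{eq:count}
|\cD(I)|\leq(M+1)h,\qquad
\#\{\text{cells }Q\subset I:\rho_I(Q)\leq j\}\leq4\binom{L+j}{j}h\leq C_1hL^j,
\end{equation}
with $C_1=C_1(d)$. None of these objects depends on $u$.

\subsection{Key estimates}

Let $C_0\equiv4^d(d+1)$. Call a cell $Q$ \emph{tall} for $u$ if
\[
\max_{i\in Q}u_i^2>C_0\|u\|^2/|Q|.
\]

\begin{lemma}\label{lem:peak}
Let $Q\subset I$ be tall for $u$. Put $a\equiv\lambda_I(Q)\wedge(d+1)$ and $b\equiv\rho_I(Q)\wedge(d+1)$. Then $S(u_I)\geq a+b-d-1$.
\end{lemma}

\begin{proof}
Assume $a+b\geq d+2$, and regard $u$ as a function on the design. Let $y_0$ maximize $|u|$ on $Q$. Take a left chain of length $a$ and a right chain of length $b$ as in the definitions of $\lambda_I(Q)$ and $\rho_I(Q)$. In each of their cells other than $Q$, pick a point minimizing $|u|$. This gives points $y_{-a}<\cdots<y_0<\cdots<y_b$ with
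\[
\sum_{j\neq0}u(y_j)^2\leq\|u\|^2/|Q|.
\]
For distinct $j,l\neq0$ we have $|y_0-y_l|\leq2|y_j-y_l|$. This follows from \eqref{eq:chain} if $y_j$ and $y_l$ are on the same side of $y_0$, and it is obvious otherwise.

Among these points there are $a+b-d$ windows $W$ of $d+2$ consecutive points. Each contains $y_0$, because $a,b\leq d+1$. Let $P_W$ be the polynomial of degree at most $d$ that interpolates $u$ on $W\setminus\{y_0\}$. Every Lagrange weight at $y_0$ is a product of $d$ ratios $(y_0-y_l)/(y_j-y_l)$, so
\[
|P_W(y_0)|\leq2^d\sum_{y\in W\setminus\{y_0\}}|u(y)|\leq\big(C_0\|u\|^2/|Q|\big)^{1/2}<|u(y_0)|.
\]
The divided difference on $W$ is
\[
[W]u=\frac{u(y_0)-P_W(y_0)}{\prod_{y\in W\setminus\{y_0\}}(y_0-y)}.
\]
The numerator has the sign of $u(y_0)$. The denominator changes sign each time the window moves by one point. This gives $a+b-d-1$ sign changes, and Lemma \ref{lem:sign}(i) finishes the proof.
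\end{proof}

Call a cell \emph{right-open} if $\rho(Q)\leq d$, and \emph{left-open} if $\lambda(Q)\leq d$.

\begin{lemma}\label{lem:greedy}
For each interval $I$ and $0\leq s\leq d$, there is a list of at most $(ChL)^s$ sets of cells, each of size at most $Ch$, with the following property. If $S(u_I)\leq s$, then one set in the list contains all right-open cells inside $I$ that are tall for $u$. The same statement holds for left-open cells.
\end{lemma}

\begin{proof}
The two statements have mirror-image proofs, so we treat right-open cells. We use induction on $s$, for all intervals at once. Let $I=[a;b]$; an empty interval is trivial.

Call a cell $Q\subset I$ \emph{eligible} if $1\leq\rho_I(Q)\leq d$ and $\lambda_I(Q)\geq d+1$. A right-open cell inside $I$ either belongs to $\cD(I)$ or is eligible. For an eligible $Q$, let $\alpha(Q)$ be the largest $\alpha\in I$ such that $Q\subset[\alpha;b]$ and $\lambda_{[\alpha;b]}(Q)\geq d+1$. This index does not depend on $u$.

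Let $S(u_I)\leq s$. If no eligible cell is tall, the set $\cD(I)$ suffices. Otherwise choose a tall eligible cell $Q$ for which $\alpha\equiv\alpha(Q)$ is largest, and put $j\equiv\rho_I(Q)=\rho_{[\alpha;b]}(Q)$. Lemma \ref{lem:peak} gives $S(u_{[\alpha;b]})\geq j$. By Lemma \ref{lem:sign}(ii),
\[
1\leq j\leq s\qquad\text{and}\qquad S(u_{[a;\alpha-1]})\leq s-j.
\]
In particular, this case does not occur when $s=0$.

Every tall right-open cell $Q'\subset(\alpha;b]$ belongs to $\cD((\alpha;b])$, since otherwise it would be eligible with $\alpha(Q')>\alpha$. Hence all tall right-open cells inside $I$ belong to
\begin{equation}\label{eq:container}
\cG\ \cup\ \{\text{cells containing }\alpha\}\ \cup\ \cD((\alpha;b])
\end{equation}
for some $\cG$ in the list for $[a;\alpha-1]$ and $s-j$.

Let the list for $I$ and $s$ consist of $\cD(I)$ and all sets \eqref{eq:container}, with $Q$ ranging over the eligible cells with $\rho_I(Q)\leq s$. By induction, each set has at most $(s+1)(M+2)h$ cells. With $C_2\equiv1+dC_1$, induction and \eqref{eq:count} bound the length of the list by
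\[
1+\sum_{j=1}^sC_1hL^j(C_2hL)^{s-j}\leq(C_2hL)^s.\qedhere
\]
\end{proof}

\subsection{Main proof}

\begin{proof}[Proof of Theorem \ref{thm:env}]
Call an interval \emph{mixed} if it contains a right-open cell and a left-open cell, possibly the same one. We claim that a family of disjoint mixed intervals has at most $Mh^2$ members. Otherwise more than $M$ of them would contain a right-open cell of one common size and a left-open cell of another common size. By Lemma \ref{lem:ES}, these intervals would include a right or a left chain of length $d+1$. In the first case their right-open cells also form such a chain, which contradicts the right-openness of its root. The second case is symmetric.

Put $b_0\equiv0$. For as long as possible, let $b_t$ be the least index such that $(b_{t-1};b_t]$ is mixed. This yields $b_1,\ldots,b_T$ with $T\leq Mh^2$. Removing these indices from $[1;n]$ leaves intervals $I_1,\ldots,I_{T+1}$, possibly empty, none of which is mixed.

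Let $S(u)\leq s\leq d$. By Lemma \ref{lem:peak}, every tall cell is right-open or left-open. Only one of the two kinds occurs inside a given $I_t$. So one set from the list of Lemma \ref{lem:greedy} for $I_t$ and $s_t\equiv S(u_{I_t})$ contains all tall cells inside $I_t$. Let $\cG$ be the union of these sets and of the at most $Th$ cells that contain some $b_t$. Then $\cG$ contains every tall cell, and $|\cG|\leq Ch^3$. Since $\sum_ts_t\leq s$, the number of possible $\cG$ is at most
\[
(T+2)^s(ChL)^s\leq(C'h^3L)^s.
\]

For each such $\cG$, define $F\geq0$ by
\[
F_i^2\equiv2C_0\Big(\frac1{n+1-i}+\sum_{Q\in\cG}\frac{\mathbf 1_{i\in Q}}{|Q|}\Big).
\]
Then $\|F\|^2\leq2C_0(\log(en)+|\cG|)\leq Ch^3$. It remains to check that $|u_i|\leq\|u\|F_i$.

Suppose first that $i$ lies in a tall cell, and let $Q$ be the smallest one. Singletons are never tall, so $Q$ has two halves, and the half containing $i$ is not tall. Hence $u_i^2\leq2C_0\|u\|^2/|Q|$. If $i$ lies in no tall cell, let $Q$ be the largest cell containing $i$. Its dyadic parent contains both $i$ and $n+1$, so $2|Q|>n+1-i$. Hence $u_i^2\leq C_0\|u\|^2/|Q|\leq2C_0\|u\|^2/(n+1-i)$.
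\end{proof}

\section{Proof of Theorems \ref{thm:upper} and \ref{thm:exact}, upper bounds}\label{sec:upper}

\subsection{Groundwork}

Let $\mathcal N(\eta,U)$ be the Euclidean covering number of a subset $U\ni0$ of the unit ball. We use the following standard facts; see, e.g., \cite{vdVW}. Gaussian concentration gives $\Prob(Z(U)>w(U)+t)\leq e^{-t^2/2}$ and $\E Z(U)^2\leq w(U)^2+1$. The inequalities of Sudakov and Dudley state that
\[
\sup_{\eta>0}\eta\sqrt{\log\mathcal N(\eta,U)}\lesssim w(U)\lesssim\int_0^1\sqrt{\log\mathcal N(\eta,U)}\,\mathrm d\eta.
\]

\begin{lemma}\label{lem:vc}
For $F\geq0$ and $\kappa\geq1$, the set $V\equiv\{v\in\cP(\kappa):\|v\|\leq1,\ |v|\leq F\}$ satisfies $\E Z(V)^2\leq C\kappa\log(e+\|F\|)$.
\end{lemma}

\begin{proof}
Suppose that the subgraphs of $V$ shatter $m$ points. These points have distinct abscissae, and we order them accordingly. Let $v$ pick out the even points and $v'$ the odd ones. Then $v-v'$ alternates strictly in sign along the $m$ abscissae. It has at most $2\kappa-1$ polynomial pieces, and each piece contains at most $d+1$ of the abscissae. So the VC index of $V$ is at most $C\kappa$.

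A class with VC index $D$ and envelope $F$ has $\mathcal N(\eta\|F\|,V)\leq(C/\eta)^{2D}$ for $0<\eta<1$, by \cite[Theorem 2.6.7]{vdVW}. Therefore $\log\mathcal N(\eta,V)\leq C\kappa\log((e+\|F\|)/\eta)$ for $0<\eta<1$, and Dudley's inequality applies.
\end{proof}

\begin{proposition}\label{prop:width}
Let $k\leq K\leq n$ and $\theta^*\in\cP(K)$. Put
\[
U\equiv\{t(\theta-\theta^*):t\geq0,\ \theta\in\cP(k),\ S(\theta)\leq s\}\cap\{u:\|u\|\leq1\}.
\]
Then $U$ is covered by subsets $U_1,\ldots,U_N$ of the unit ball, each containing $0$, with
\[
\max_\nu w(U_\nu)^2\leq C\phi(K),\qquad\log N\leq\psi(k,s)+C\phi(K).
\]
Consequently, for all $t\geq0$,
\begin{equation}\label{eq:tail}
\Prob\big(Z(U)>C\{\psi(k,s)+\phi(K)\}^{1/2}+t\big)\leq e^{-k-t^2/2}.
\end{equation}
\end{proposition}

\begin{proof}
As in \cite{GHZ,SHH}, we first refine the pieces of $\theta^*$. Cut $[1;n]$ at the breakpoints of $\theta^*$ and at the multiples of $\ceil{n/K}$. This gives at most $2K$ blocks $B$, each of size at most $2n/K$. Let $u=t(\theta-\theta^*)\in U$. On each block $\theta^*$ is a polynomial, so $u_B$ has no more pieces than $\theta_B$, and $S(u_B)\leq S(\theta_B)$.

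\emph{Case $s\leq d$.} For each block, record the least number $\kappa_B$ of pieces of $u_B$, the number $s_B\equiv S(u_B)$, and an envelope $F_B$ with $|u_B|\leq\|u_B\|F_B$. The envelope is taken from the list of Theorem \ref{thm:env} for the design $(x_i)_{i\in B}$ and $s_B$ sign changes. Since $\sum_B\kappa_B\leq3K$ and $\sum_Bs_B\leq s$, the number of possible records is at most
\[
2^{3K}(2K+1)^s\big(CL\log^3(2en/K)\big)^s\leq L^se^{C\phi(K)}.
\]

\emph{Case $s\geq d+1$.} Put $s'\equiv s\wedge k$. At most $s'$ cuts divide $\theta$ into parts with $S=0$: use either Lemma \ref{lem:sign}(ii) or the polynomial pieces of $\theta$. Record these cuts and add them to the block boundaries. Every block now has $s_B=0$, and hence a single envelope. Record also the numbers $\kappa_B$, whose sum is at most $4K$. The logarithm of the number of records is at most
\[
s'\log(en/s')+4K\leq s'\log(en/k)+5K.
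\]

In both cases, let $U_\nu$ consist of all $u$ in the unit ball such that $u_B\in\cP(\kappa_B)$ and $|u_B|\leq\|u_B\|F_B$ for every block of the $\nu$-th record. Let $V_B$ be the set of Lemma \ref{lem:vc} for $\kappa_B$ and $F_B$. The Cauchy--Schwarz inequality gives $Z(U_\nu)^2\leq\sum_BZ(V_B)^2$, so
\[
w(U_\nu)^2\leq C\sum_B\kappa_B\log(e+\|F_B\|)\leq CK\log\log(16n/K).
\]
Finally, \eqref{eq:tail} follows from Gaussian concentration at level $\sqrt{2\log N+2k}+t$ and a union bound.
\end{proof}

\subsection{Main proofs}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We prove (ii). Fix $(k^*,s^*)$ and $\theta^*\in\Theta(d,d_0,k^*,s^*)$, and put $\psi^*\equiv\psi(k^*,s^*)$. Let $Z_{k,s}\equiv Z(U)$, with $U$ as in Proposition \ref{prop:width} and $K=k\vee k^*$. Since $\sum_k\sum_{s\leq(d+1)k}e^{-k}\leq C$, inequality \eqref{eq:tail} provides a constant $C_3$ and a variable $\Xi\geq0$ with $\E\Xi\leq C$ such that
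\[
Z_{k,s}^2\leq C_3\{\psi(k,s)+\psi^*\}+\Xi\qquad\text{for all }k\text{ and }s\leq(d+1)k.
\]
Let $\widehat Z$ and $\widehat\psi$ be the values of $Z_{k,s}$ and $\psi(k,s)$ at the selected pair. Put $a\equiv\|\widehat\theta-\theta_0\|$ and $b\equiv\|\theta^*-\theta_0\|$. For $0<\eta<1/2$, the definition of $\widehat\theta$ gives
\[
a^2-b^2\leq2\widehat Z(a+b)+\tau(\psi^*-\widehat\psi)
\leq2\eta(a^2+b^2)+\widehat Z^2/\eta+\tau(\psi^*-\widehat\psi).
\]
With $\tau\equiv C_3/\eta$, this yields $(1-2\eta)a^2\leq(1+2\eta)b^2+2\tau\psi^*+\Xi/\eta$. Choose $\eta$ with $(1+2\eta)/(1-2\eta)=1+\delta$ and take expectations. Part (i) is the same argument with a single pair $(k,s)$ and $\theta^*\in\Theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact} (upper bound)]
We spend a small part of the data on localization. We then apply a progressive mixture rule, in the manner of \cite{YB,Cat}, to a local net. Write $\Theta\equiv\Theta(d,d_0,k,s)$ and $\psi\equiv\psi(k,s)$, and fix $\theta_0\in\Theta$ and $0<\eta<1/2$. Adding an independent $n$-dimensional Brownian bridge to $tY$ produces a Brownian motion $(X_t)_{0\leq t\leq1}$ with drift $\theta_0$. This randomization can be removed at the end by conditioning on $Y$.

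\emph{Step 1.} Compute the LSE over $\Theta$ from $X_\eta/\eta$. Its error is at most $2\eta^{-1/2}$ times a copy of $Z(U)$, where $U$ is as in Proposition \ref{prop:width} with $\theta^*=\theta_0$ and $K=k$. Let $\widetilde\theta$ be the first point within distance one of this LSE in a fixed countable dense subset of $\Theta$. By \eqref{eq:tail},
\[
\E\|\widetilde\theta-\theta_0\|^4\leq C\psi^2/\eta^2.
\]
Put $r\equiv\eta^{-2}\psi^{1/2}$. Apply Proposition \ref{prop:width} with $\theta^*=\widetilde\theta$, and Sudakov's inequality to each $U_\nu$. This shows that $\{\theta\in\Theta:\|\theta-\widetilde\theta\|\leq r\}$ has an $\eta^3r$-net $V$, depending only on $\widetilde\theta$ and containing $\widetilde\theta$, with
\begin{equation}\label{eq:net}
\log|V|\leq s\log L+C\eta^{-6}\phi(k).
\end{equation}
Distinguishing whether or not $\|\widetilde\theta-\theta_0\|\leq r$, we get
\begin{equation}\label{eq:approx}
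\E\min_{v\in V}\|v-\theta_0\|^2\leq\eta^6r^2+r^{-2}\E\|\widetilde\theta-\theta_0\|^4\leq C\eta^2\psi.
\end{equation}

\emph{Step 2.} Condition on $X_\eta$. For $0\leq t\leq T\equiv1-\eta$, put $X'_t\equiv X_{\eta+t}-X_\eta$ and
\[
\Lambda_t\equiv\frac1{|V|}\sum_{v\in V}e^{v\cdot X'_t-t\|v\|^2/2},\qquad
m_t\equiv\frac1{|V|\Lambda_t}\sum_{v\in V}v\,e^{v\cdot X'_t-t\|v\|^2/2}.
\]
It\^o's formula gives $\mathrm d\log\Lambda_t=m_t\cdot\mathrm dX'_t-\|m_t\|^2\mathrm dt/2$. Since $m_t$ is bounded,
\[
2\E\log\Lambda_T=T\|\theta_0\|^2-\E\int_0^T\|m_t-\theta_0\|^2\,\mathrm dt.
\]
Keeping a single term $v$ in $\Lambda_T$ shows that the left side is at least $T\|\theta_0\|^2-T\|v-\theta_0\|^2-2\log|V|$. By Jensen's inequality, the estimator $T^{-1}\int_0^Tm_t\,\mathrm dt$ has conditional risk at most
\[
\min_{v\in V}\|v-\theta_0\|^2+2T^{-1}\log|V|.
\]
By \eqref{eq:net} and \eqref{eq:approx}, its risk is at most $\{2/(1-\eta)+C\eta^2\}s\log L+C\eta^{-6}\phi(k)$. It remains to take $\eta=\eta(d,\delta)$ small.
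\end{proof}

\appendix

\section{Proof of lower bounds}

\subsection{Groundwork}

Call a set of design points \emph{admissible} if their indices differ by at least $d+1$, and at least $d+1$ design points lie strictly before the first of them and strictly after the last. A spline with at most $k-1$ simple knots forming an admissible set belongs to $\Theta(d,d-1,k)\subset\Theta(d,d_0,k)$. Reflecting the design preserves admissibility, $S$ and $L$.

The normalized B-spline with knots $z_0<\cdots<z_{d+1}$ is
\begin{equation}\label{eq:B}
g(t)=(z_{d+1}-z_0)\sum_{j=0}^{d+1}\frac{(t-z_j)_+^d}{\prod_{l\neq j}(z_l-z_j)}.
\end{equation}
Its coefficients alternate in sign, and the first is positive. It satisfies $0\leq g\leq1$, is positive on $(z_0,z_{d+1})$, and vanishes outside $[z_0,z_{d+1}]$; see \cite{dB}. For $d\geq1$,
\begin{equation}\label{eq:Bbounds}
g(t)=\prod_{j=1}^d\frac{t-z_0}{z_j-z_0}\quad\text{on }[z_0,z_1],\qquad
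g(t)\leq\frac{d\,(z_{d+1}-t)_+}{z_{d+1}-z_1}\quad\text{on }\R.
\end{equation}
The inequality holds because the derivative formula for B-splines gives $g'\geq-d/(z_{d+1}-z_1)$. The \emph{correlation} of two nonzero vectors $g,\widetilde g$ is $g\cdot\widetilde g/(\|g\|\|\widetilde g\|)$.

\begin{lemma}\label{lem:fano}
Let $N\geq4$ and $a^2\equiv(\log N)/2$. For $j\in[1;q]$, let $v_{j,1},\ldots,v_{j,N}$ be unit vectors with pairwise correlations at most $1/2$, supported on the $j$-th of $q$ disjoint blocks. Suppose that, for some $\theta_\circ$, the set $\Theta$ contains all vectors $\theta_\circ+a\sum_jv_{j,l_j}$. Then $\cR(\Theta)\geq(q\log N)/32$.
\end{lemma}

\begin{proof}
Take the $l_j$ independent and uniform, so that the Bayes risk is a sum over blocks. In one block the signals are at distance at least $a$ from each other, and the mutual information is at most $a^2/2$. By Fano's inequality, any rule misidentifies $l_j$ with probability at least $1/4$. So each block contributes at least $a^2/16$.
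\end{proof}

\begin{lemma}\label{lem:one}
Let $d\geq1$ and let $I$ be an interval of $m\geq(d+1)^2$ indices. Among its design points there are a set $W$ of $d+1$ points, and $N\geq c\log m-C$ further points $t_l$ on one side of $W$, with the following properties. The indices in each $W\cup\{t_l\}$ differ by at least $d+1$. The B-splines $g_l$ with knots $W\cup\{t_l\}$ have pairwise correlations at most $1/2$. The latter remains true if the design is truncated at the point of $W$ nearest to the $t_l$.
\end{lemma}

\begin{proof}
Put $T\equiv\floor{\log_2(m/(d+1)^2)}$, and start from an interval $I_T\subset I$ with $2^T(d+1)^2$ indices. At step $j=T,\ldots,1$, split $I_j$ into two halves of equal cardinality. Let $I_{j-1}$ be a half whose design points have the smaller diameter. Choose $W$ in $I_0$, with indices $d+1$ apart.

By reflection, we may assume that the left half is discarded at steps $j_1<\cdots<j_J$, where $J\geq T/2$. Let $H_l$ be the half discarded at step $j_l$, and let $t_l$ be its first design point. For $l\geq2$, the set $H_{l-1}$ lies in $I_{j_l-1}$ and to the left of $W$. So for a design point $t$ of $H_{l-1}$ and $z\in W$,
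\[
z-t\leq\operatorname{diam}(I_{j_l-1})\leq\operatorname{diam}(H_l)\leq t-t_l.
\]
By \eqref{eq:Bbounds}, $g_l\geq2^{-d}$ on $H_{l-1}$. Hence $\|g_l\|\geq2^{-d}|H_{l-1}|^{1/2}$.

For $l'<l$, the support of $g_{l'}$ has at most $2|H_{l'}|\leq2^{l'-l+2}|H_{l-1}|$ design points. Since $g_l\leq1$, the correlation of $g_l$ and $g_{l'}$ is at most $2^{d+1-(l-l')/2}$. Keep only the $l$ that are multiples of $2d+4$. Truncation at $\min W$ affects none of these estimates.
\end{proof}

\subsection{Lower bounds in Section \ref{sec:sign}}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:exact} (lower bound)]
After a reflection and a translation, there is a chain $0=y_0>y_1>\cdots>y_L$. Put
\[
p\equiv\ceil{3\log_2n}+(d+1)^2,\qquad J\equiv\floor{L/(2p)}-1,\qquad N\equiv\floor{J/s}.
\]
If $N$ is below a constant depending on $d$ and $\delta$, then $\log L\leq C(d,\delta)\phi(k)$ by \eqref{eq:phi}, and there is nothing to prove. So we assume that $N$ is large. Then $\log N\geq\log L-C\log\log(16n)$.

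\emph{Step 1.} Let $W\equiv\{y_{(d+1)j}:j\in[1;d]\}$. For $l\in[1;J]$, put $a_l\equiv y_{(2l+1)p}$ and $b_l\equiv y_{2lp}$. All these points together form an admissible set. Let $g_l$ be the B-spline with knots $\{a_l,b_l\}\cup W$. By \eqref{eq:Bbounds},
\begin{equation}\label{eq:three}
g_l=0\text{ outside }(a_l,0],\qquad g_l(b_l)\geq2^{-d},\qquad
|g_l(t)|\leq d\,|t|/|b_l|\text{ on }[b_l,0].
\end{equation}
If $l<l'$, then $|a_l|\leq2^{-p}|b_{l'}|$, so $|g_{l'}|\leq d2^{-p}$ on the support of $g_l$. Therefore
\begin{equation}\label{eq:orth}
|g_l\cdot g_{l'}|\leq d2^{-p}\sqrt n\,\|g_l\|\leq n^{-2}\|g_l\|\|g_{l'}\|.
\end{equation}

\emph{Step 2.} Form $s$ groups of $N$ consecutive values of $l$, and number the groups from left to right on the real line. For $l$ in group $j$, put $v_l\equiv(-1)^{j-1}g_l/\|g_l\|$. Let $\gamma^2\equiv(1+1/n)^{-1}$ and $\alpha\equiv(1-\eta)\gamma\sqrt{2\log N}$, where $0<\eta<1$. Consider the signals
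\[
\theta_\beta\equiv\theta_\circ+\sum_l\beta_lv_l,\qquad
\theta_\circ(t)\equiv(-1)^sA\sum_{z\in W}(t-z)_+^d,
\]
where $\beta$ has exactly one nonzero coordinate in each group, equal to $\alpha$. Each signal has $2s+d\leq k-1$ knots. By \eqref{eq:B}, the two knots from group $j$ have signs $(-1)^{j-1}$ and $(-1)^j$. For $A$ large, all knots in $W$ have sign $(-1)^s$. So $S(\theta_\beta)=s$ by Lemma \ref{lem:sign}(iii).

\emph{Step 3.} By \eqref{eq:orth}, the Gram matrix $G$ of the $v_l$ has its eigenvalues in $[1-1/n,1+1/n]$. The least squares coefficient vector is sufficient for $\beta$ and has law $N(\beta,G^{-1})$. It can be simulated from $\xi\sim N(\beta,\gamma^2\mathrm{Id})$ by adding independent noise. Projecting an estimator onto $\theta_\circ+\operatorname{span}(v_l)$ does not increase its loss. Hence the minimax risk is at least $1-1/n$ times any Bayes risk for estimating $\beta$ from $\xi$.

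We use the spike prior familiar from sparse estimation, cf.\ \cite{DJHS}: the nonzero positions are independent and uniform in their groups. In one group, let $D$ be the number of coordinates at which $\xi$ is at least as large as at the true position. The posterior probability of the true position is at most $1/D$. For each fixed $t$,
\[
N\cdot\Prob\big(N(0,1)>(1-\eta)\sqrt{2\log N}+t\big)\to\infty\qquad\text{as }N\to\infty,
\]
so $D\to\infty$ in probability. The Bayes risk in each group is thus at least $\alpha^2\E(1-1/D)^2=(1-o(1))\alpha^2$. Since $n\geq N$, the minimax risk is at least $(1-o(1))(1-\eta)^2\,2s\log N$. Take $\eta=\eta(d,\delta)$ small and use \eqref{eq:phi}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
The members of $\Theta^*(d,k)$ with knots $x_{(d+1)j}$, $j\in[1;k-1]$, form a cone with nonempty interior in a subspace of dimension $d+k$. This cone contains arbitrarily large balls of that subspace. So, for all $k\geq1$,
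\begin{equation}\label{eq:dim}
\cR(\Theta^*(d,k))\geq k.
\end{equation}
This suffices when $n/k$ is bounded, so we assume that $n/k$ exceeds a large constant. For $q\leq k$, the \emph{$q$ trimmed blocks} are obtained from $q$ consecutive blocks of $\floor{n/q}$ indices by removing the first and the last $d+1$ indices of each.

\emph{The term $\phi(k)$.} For $d=0$ the class does not depend on the design, and $\cR(\Theta^*(0,k))\gtrsim\phi(k)$ for $k\geq2$ is \cite[Theorem 2.2]{GHZ}. Let $d\geq1$ and $q\equiv\floor{(k-1)/(d+2)}\asymp k$. Lemma \ref{lem:one} gives $N\gtrsim\log(n/k)$ B-splines in each trimmed block. Normalize them, and give them a common sign within each block so that the coefficient at $t_l$ is positive. Let $\theta_\circ(t)\equiv A\sum_z(t-z)_+^d$, where $z$ runs over the sets $W$ of all blocks.

For $A$ large, every signal in Lemma \ref{lem:fano} has $q(d+2)\leq k-1$ admissible knots, all with positive coefficients. Hence $\cR(\Theta^*(d,k))\gtrsim q\log N\gtrsim\phi(k)$. This class is contained in every $\Theta(d,d_0,k,s)$.

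\emph{The case $1\leq s\leq d$.} The lower bound of Theorem \ref{thm:exact} for one sign change, with $\delta=1$, gives a risk of at least $\log L-C\phi(k)$. Together with the previous bound, this proves the claim.

\emph{The case $s\geq d+1$.} Let $q\equiv\floor{(k-1)/(d+2)}\wedge\floor{s/(d+1)}\asymp s\wedge k$. Each trimmed block carries $N\gtrsim n/k$ B-splines with disjoint supports and with knots $d+1$ indices apart. Normalize them, and multiply those in block $j$ by $(-1)^{(d+1)j}$. A sum of one from each block has $d+1$ sign changes within each block and none between blocks. So it has at most $s$ sign changes and at most $k-1$ knots. Lemma \ref{lem:fano} gives a risk of order at least $(s\wedge k)\log(en/k)$.
\end{proof}

\subsection{Lower bounds in Section \ref{sec:free}}\label{app:free}

\begin{proof}[Proof of Theorem \ref{thm:free} (lower bounds)]
We first show that $\overline\cR\gtrsim\log\log(16n)$ for all $\mu\geq1$. For $d=0$ this is again \cite[Theorem 2.2]{GHZ}. For $d\geq1$, apply Lemma \ref{lem:one} to $[d+2;n-d-1]$ and truncate the design as described there. Each $g_l$ then has the single knot $t_l$, and Lemma \ref{lem:fano} applies with $q=1$.

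Let $2\leq\mu\leq d+1$, so that $d\geq1$. Take $a_l$, $b_l$ and $J$ as in Appendix \ref{app:lower}, and restrict the design to the segment $\{x_i\leq0\}$. Define
\[
g_l(t)\equiv
\begin{cases}
(1-t/a_l)_+^d-(1-t/b_l)_+^d, & d_0=d-1\ (\text{so that }k\geq3),\\
(t/b_l)\,(1-t/a_l)_+^{d-1}, & d_0\leq d-2.
\end{cases}
\]
On this segment, these functions belong to $\Theta(d,d_0,k)$ and satisfy \eqref{eq:three}, hence \eqref{eq:orth}. (Undoing a reflection moves the knot of a discontinuous function by one index, which admissibility allows.) If $J\geq4$, Lemma \ref{lem:fano} gives a risk of order at least $\log J$ on the segment. In all cases $\overline\cR\geq c\log L-C\log\log(16n)$, and the first paragraph yields $\overline\cR\gtrsim\log L$. For $x_i=2^i$, the whole design is a chain with root $x_1$. The segment is then the whole design, and $\cR\gtrsim\log J\gtrsim\log n$.

Finally, let $\mu\geq d+2$, that is, $k\geq k_0+1$. We use the dimension count of \cite{SHH}. Given $k_0$ knots that are $d+1$ indices apart, the splines vanishing to their left form a space of dimension $k_0(d-d_0)\geq d+2$. So some nonzero member also vanishes to their right. It is nonzero on the design, because each piece contains $d+1$ design points. If $n/k$ is large, place $N\gtrsim n/k$ such splines with disjoint supports in each of $\floor{(k-1)/k_0}$ trimmed blocks, and apply Lemma \ref{lem:fano}. Otherwise use \eqref{eq:dim}.
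\end{proof}

\section{An auxiliary lemma}

The following facts are forms of the classical variation diminishing property of splines; cf.\ \cite{dB}.

\begin{lemma}\label{lem:sign}
Let $u\in\R^n$.
\begin{itemize}
\item[(i)] $S(u_A)\leq S(u)$ for every $A\subset[1;n]$.
\item[(ii)] $\sum_jS(u_{I_j})\leq S(u)$ for disjoint intervals $I_j$. Moreover, at most $S(u)$ cuts divide $[1;n]$ into intervals $I$ with $S(u_I)=0$.
\item[(iii)] If $u$ is given by \eqref{eq:spline} with $d_0=d-1$, then $S(u)$ is the number of sign changes of $(b_{j,d})_j$.
\item[(iv)] If $u\in\Theta(d,d_0,k)$ and $k\geq2$, then $S(u)\leq(k-1)(d-d_0)-1$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $D_i\equiv[x_i,\ldots,x_{i+d+1}]u$.

(i) It suffices to delete one point. The $i$-th divided difference of the new design is taken on $\{x_i,\ldots,x_{i+d+2}\}\setminus\{x_j\}$ for some $j\in[i;i+d+2]$. It equals
\[
\frac{(x_j-x_i)D_i+(x_{i+d+2}-x_j)D_{i+1}}{x_{i+d+2}-x_i},
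\]
a convex combination of $D_i$ and $D_{i+1}$. The new sequence thus samples the piecewise linear interpolant of $(D_i)$ at non-decreasing positions, so it has no more sign changes.

(ii) The divided differences of the $u_{I_j}$ are disjoint runs of the sequence $(D_i)$, which gives the inequality. For the second claim, split $(D_i)$ into $S(u)+1$ runs without a sign change, and cut $[1;n]$ at the same indices.

(iii) For $d\geq1$, the number $[x_i,\ldots,x_{i+d+1}](\cdot-x_j)_+^d$ is a positive multiple of the B-spline with knots $x_i,\ldots,x_{i+d+1}$, evaluated at $x_j$. It is positive for $i\in[j-d;j-1]$ and zero otherwise. For $d=0$ it is positive for $i=j$ and zero otherwise. For the knots in \eqref{eq:spline}, these index sets are nonempty, disjoint, ordered, and contained in $[1;n-d-1]$.

(iv) For $0\leq\nu<d-d_0$, take the $\nu$-th forward difference quotient of $z\mapsto(t-z)_+^d$ with step $\eta\downarrow0$. For every $t$, it converges to $(t-z)_+^{d-\nu}$ times a nonzero constant. So $u$ is a limit of sampled splines with at most $(k-1)(d-d_0)$ simple knots. For each of these splines, enlarge the design so that its knots form an admissible set, and apply (iii) and then (i). The bound passes to the limit by lower semicontinuity.
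\end{proof}

\end{document}
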